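# The Statistical Price of Skew-Symmetric Bilinear Utilities in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SSB Q-learning optimizes a skew-symmetric bilinear (SSB) utility by handing reward functions to an ordinary reinforcement learning algorithm. We ask how much could be gained by using a better algorithm. We consider the worst case over all classes of episodic MDPs in which every fixed reward on the $F$ final states can be learned with regret $O(\sqrt{dn})$ in $n$ episodes. For the hardest utilities, the optimal loss is $\Theta((d\ln F/n)^{1/4})$ when $F$ is large and $d\ln F\le n\le dF$. For probabilistic dominance over sufficiently many totally ordered outcomes, it is $(d/n)^{1/3}$ up to factors logarithmic in $F$ and $n$. For every SSB utility, we prove lower and upper bounds in terms of the metric entropy of the rewards that it induces. They match up to logarithmic factors whenever this entropy grows at least inversely with the scale. The lower bounds hold for all agents, even if the utility is known and episodes have one step.

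## 1 INTRODUCTION

SSB utility theory [Fishburn, 1984] compares lotteries through a skew-symmetric bilinear form. It contains expected utility, and also *probabilistic dominance*, which favors the lottery more likely to give the better outcome. In a Markov decision process (MDP), an SSB-optimal policy is an equilibrium of a symmetric game, and each best response in that game maximizes an ordinary reward [Gilbert *et al.*, 2015].

Gilbert *et al.* [2016] turned this observation into SSB Q-learning. They proved an asymptotic guarantee on the loss of the observed frequencies of final states, and suggested computing best responses with stronger algorithms than Q-learning. We study how far that suggestion can go. If every fixed reward can be learned at rate $n^{-1/2}$, what rate follows for an SSB utility?

Later work obtains the rate $n^{-1/2}$ from a stronger assumption. Dudík *et al.* [2015] in bandits, and Wang *et al.* [2023] and Swamy *et al.* [2024] in MDPs, use learners that withstand *adversarially changing* rewards. Wang *et al.* conclude that general preferences cost little more than rewards in many models. Learners for fixed rewards can be placed inside a no-regret loop [Freund and Schapire, 1999, Zahavy *et al.*, 2021], but this multiplies $\epsilon^{-2}$ iterations by $\epsilon^{-2}$ episodes. On the negative side, fictitious play can converge at an arbitrarily slow polynomial rate [Abernethy *et al.*, 2026], but that result concerns one algorithm. We know of no earlier bound that separates SSB learning from reward learning in the exponent of $n$ for all agents.

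We show that the product $\epsilon^{-4}$ is unavoidable in general. For probabilistic dominance over a total order, the right power is $\epsilon^{-3}$. Table 1 gives the corresponding losses.

Table 1: Optimal Worst-Case Loss, up to Absolute Constants ($n\ge d$).

| Criterion | Lower bound | Upper bound |
|---|---|---|
| Dominance for a total order, $F\ge27(n/d)^{1/3}$ | $(d/n)^{1/3}$ | $(d\ln F\ln n/n)^{1/3}$ |
| Hardest utility, $F$ large, $d\ln F\le n\le dF$ | $(d\ln F/n)^{1/4}$ | $(d\ln F/n)^{1/4}$ |

Our most general lower bound applies to each utility separately. The difficulty is that the utility is given, so we cannot design the payoffs of a hard game. We show that a single strict preference is enough to move the equilibrium to any prescribed mixture. One consequence is that no preference relation with infinitely many distinguishable outcomes has a better exponent than a total order.

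The hard classes depend on $n$ and have many more than $d$ actions. They therefore do not conflict with tabular bounds, which grow with the number of actions.

Section 2 defines the problem. Section 3 proves the bounds for an arbitrary utility, and Section 4 treats probabilistic dominance.

## 2 LEARNABLE CLASSES OF MDPS

We use finite MDPs with episodes of bounded length. Each episode ends in a set $\mathcal F$ of $F\ge2$ final states. Let $\mathcal D$ be the set of distributions, or *lotteries*, on $\mathcal F$. An SSB utility is a form $\varphi(p,q)=p^\top\Phi q$ with $\Phi^\top=-\Phi$, normalized so that its largest entry is 1. Inside $\varphi$ we write $f$ for the point mass $\mathbf 1_f$. The probabilistic dominance utility of an asymmetric relation $\succ$ has $\varphi(f,g)=1$ if $f\succ g$, $-1$ if $g\succ f$, and $0$ otherwise.

A policy $\pi$ induces a lottery $p^\pi$. These lotteries form a polytope $\mathcal K$, and the *loss* of $p\in\mathcal D$ is
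$$L(p)=\max_{q\in\mathcal K}\varphi(q,p).$$
The loss is convex, and it is nonnegative on $\mathcal K$.

Before episode $t$, an agent chooses a policy $\pi_t$ from its past observations. Policies may be mixed and may depend on the history within the episode. As in Gilbert *et al.* [2016], we evaluate the empirical distribution $p_n$ of final states. All $n$ episodes count, including exploratory ones. We also write $\bar p_n=\frac1n\sum_t p^{\pi_t}$.

**Example 1.** *Our running example is a one-step version of their race. A driver selects a speed $i\in\{1,\dots,N\}$. With probability $1/s_i$, where $s_i=1+2i/N$, she finishes with result $i$. Otherwise she is eliminated, with result $0$. Call this lottery $\rho_i$. Higher results are preferred, and the criterion is probabilistic dominance.*

### 2.1 COMPARING SSB LEARNING WITH REWARD LEARNING

A *class* is a set of MDPs that differ only in their transitions. Throughout, $d\ge32$ is an integer, and $c,C$ denote positive absolute constants that may change from line to line.

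A class is *$d$-learnable* if, for every reward $r\in[-1,1]^{\mathcal F}$ and every $k$, some agent satisfies
$$\mathbb E\sum_{t=1}^k\Big(\max_{q\in\mathcal K}r\cdot q-r\cdot p^{\pi_t}\Big)\le6\sqrt{dk}\tag{1}$$
in every MDP of the class. The constant accommodates $d$-armed bandits with rewards in $[-1,1]$, where regret $4\sqrt{2dk}$ is achievable [Audibert *et al.*, 2014].

We study the best loss that (1) guarantees:
$$V_n(\varphi,d)=\sup_{\mathcal C\ d\text{-learnable}}\ \inf_{\text{agent}}\ \sup_{\mathcal M\in\mathcal C}\ \mathbb E\,L(p_n).$$
The agent knows $\varphi$, $\mathcal C$ and $n$. For expected utility, (1) gives $V_n\le6\sqrt{d/n}$.

Restarting an agent $j$ times and using convexity gives $V_{jn}\le V_n$. Adding final states cannot decrease $V_n$, since they may be left unreachable.

The best responses to $w\in\mathcal D$ maximize the reward $\Phi w$. Let $\mathcal R=\{\Phi w:w\in\mathcal D\}$. The *metric entropy* $H(\delta)$ is the logarithm of the least number of sup-norm balls of radius $\delta$ that cover $\mathcal R$.

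### 2.2 TWO STANDARD INEQUALITIES

Each coordinate of $\Phi(p_n-\bar p_n)$ is an average of martingale differences with conditional range at most 2. Hoeffding's lemma gives
$$\mathbb E|L(p_n)-L(\bar p_n)|\le\mathbb E\|\Phi(p_n-\bar p_n)\|_\infty\le\sqrt{2\ln(2F)/n}.\tag{2}$$

For distributions $P,P'$ on a finite set and a variable $X\in[0,b]$,
$$\mathbb E_PX\le2\,\mathbb E_{P'}X+2b\min\{\mathrm{KL}(P\|P'),\mathrm{KL}(P'\|P)\}.\tag{3}$$
Indeed, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ pointwise, and $\sum(\sqrt P-\sqrt{P'})^2$ is at most either divergence.

## 3 BOUNDING THE LOSS

### 3.1 MIXTURES THAT CANNOT BE SMALL

A fixed reward requires one good policy. An SSB utility may require many, and each may have to be learned separately.

Given lotteries $q_1,\dots,q_N$ and a probability vector $x$, write $q_x=\sum_ix_iq_i$. For an integer $m\ge1$ and $\gamma\in(0,1]$, call the family *$(m,\gamma)$-spread* if there are final states $f^+,f^-$ such that, with $\tau=\mathbf 1_{f^+}-\mathbf 1_{f^-}$:

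- **(S1)** Every $q_i$ gives probability at least $1/5$ to each of $f^+$ and $f^-$.
- **(S2)** Some mixture $q^*$ of the family has $\varphi(\tau,q^*)\ge1/2$ and $\varphi(q^*,q_i)\ge0$ for all $i$.
- **(S3)** If $x$ puts mass at least $24/25$ on fewer than $m$ indices, then $\max_i\varphi(q_i,q_x)\ge\gamma$.

When $f^+$ beats every other state and $f^-$ loses to every other state, each with utility 1, only (S3) needs attention. Given lotteries $\rho_i$ on the remaining states, *pad* them by setting $q_i=\frac14(\mathbf 1_{f^+}+\mathbf 1_{f^-})+\frac12\rho_i$. Then $\varphi(q_i,q_j)=\varphi(\rho_i,\rho_j)/4$ and $\varphi(\tau,q_i)=3/2$. Thus (S1) holds, and (S2) follows from the minimax theorem.

**Example 2** (continued)**.** *Take $N=12m$. For a mixture $x$ of speeds, let $y_i=x_i/s_i$ and $Y=\sum_iy_i\le1$. Then*
$$u_i:=s_i\,\varphi(\rho_i,\rho_x)=1+\sum_{j<i}y_j-\sum_{j>i}y_j-s_iY.$$
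*It follows that $\sum_iu_i=N-N\sum_js_jy_j=0$ and $u_{i+1}-u_i=y_i+y_{i+1}-2Y/N$. With $U=\max_iu_i$,*
$$NU=\sum_i(U-u_i)\ge\sum_{i<N}(y_i+y_{i+1}-2/N)^+\ge\sum_{i\le N}(y_i-2/N)^+.$$
*If $x$ is concentrated as in (S3), the last sum is at least $8/25-1/6>1/7$. As $s_i\le3$, some speed gains at least $1/(21N)$ against $\rho_x$. After padding, a total order on $12m+3$ states therefore has an $(m,1/(1008m))$-spread family.*

The next lemma hides a bandit problem behind each lottery. Its change of measure is a multiplicative form of the argument of Auer *et al.* [2002].

**Lemma 1.** *Suppose that $\varphi$ has an $(m,\gamma)$-spread family, and that $m=1$ or $md\ge\ln F$. Then $V_n\ge c\min\{\gamma,\sqrt{md/n}\}$.*

*Proof.* Since $V_{jn}\le V_n$, it suffices to prove $V_n\ge c\sqrt{md/n}$ for $n\ge1024\,md/\gamma^2$. Put $\beta=\frac1{32}\sqrt{md/n}\le\gamma/1024$.

Consider one-step MDPs with actions $(i,j)$, where $i\le N$ is the *type* and $j\le d$. Each type has one hidden *good* action, which yields $q_i$. Its other actions are *bad* and yield $q_i-\beta\tau$. The class consists of all placements of the good actions.

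For any reward $r$, a type maximizing $r\cdot q_i$ contains an optimal action. This type is known in advance, which leaves a $d$-armed bandit. Hence the class is $d$-learnable.

Place the good actions uniformly and independently, and fix an agent. We regard the action drawn in an episode as that episode's policy. Call a play *early* if it is among the first $Q=\lceil n/m\rceil\le2n/m$ plays of its type. Let $Y$ count early plays and $W$ count bad plays. We claim that
$$\mathbb EW\ge\mathbb EY/2.\tag{4}$$

Fix a type $i$ and condition on the good actions of the other types. Stop the history after the $Q$-th play of type $i$, or after episode $n$ if that comes first. Let $P_j$ be its law when $(i,j)$ is good, and $P_0$ its law when all actions of type $i$ are bad. Let $n_j$ count the early plays of $(i,j)$, and let $Y_i=\sum_jn_j\le Q$.

By (S1), $\mathrm{KL}(q_i-\beta\tau\|q_i)\le\chi^2(q_i-\beta\tau\|q_i)\le10\beta^2$. The chain rule gives
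$$2Q\,\mathrm{KL}(P_0\|P_j)\le20Q\beta^2\,\mathbb E_0n_j\le\tfrac d{16}\mathbb E_0n_j.$$
Applying (3) in both directions, and using $d\ge32$,
$$\mathbb E_jn_j\le\tfrac d8\,\mathbb E_0n_j,\qquad \mathbb E_0Y_i\le2\,\mathbb E_jY_i+\tfrac d{16}\mathbb E_0n_j.$$
Average both inequalities over $j$. The expected number of good early plays of type $i$ is at most $\frac18\mathbb E_0Y_i\le\frac4{15}\mathbb EY_i$. Summing over types proves (4).

Let $x$ be the vector of type frequencies, so that $\bar p_n=q_x-\beta(W/n)\tau$. If $\mathbb EY\ge n/50$, then (S2) and (4) give
$$\mathbb EL(p_n)\ge\mathbb E\varphi(q^*,p_n)=\mathbb E\varphi(q^*,\bar p_n)\ge\frac{\beta\,\mathbb EW}{2n}\ge\frac\beta{200}.$$
This covers $m=1$, where $Y=n$.

Otherwise, $Y<n/25$ with probability at least $1/2$. Fewer than $m$ types are played more than $Q$ times, and all plays of the other types are early. On this event (S3) applies, so $L(\bar p_n)\ge\gamma-2\beta\ge\gamma/2$. Since $L(\bar p_n)\ge0$ always, $\mathbb EL(\bar p_n)\ge\gamma/4$. The error in (2) is at most $\gamma/16$ because $md\ge\ln F$. Hence $\mathbb EL(p_n)\ge\gamma/8\ge\beta$. □

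### 3.2 A HARD GAME INSIDE EVERY UTILITY

We now build spread families for an arbitrary $\varphi$. For any $w\in\mathcal D$, we use the two states $f^+,f^-$ to compensate each outcome for its advantage against $w$. If all the resulting games had small approximate equilibria, $\mathcal R$ would have small entropy.

We need one published result. A set of final states is *$s$-shattered* by $\mathcal R$ if there are levels $a_f$ such that, for every sign pattern $\sigma$ on the set, some $r\in\mathcal R$ has $\sigma_f(r_f-a_f)\ge s$ throughout the set. If $s\le1/4$ and the largest such set has size $k$, then [Alon *et al.*, 1997]
$$H(4s)\le C(k+1)\ln^2(F/s).\tag{5}$$

**Lemma 2.** *For every $\varphi$ and $\delta\in(0,1)$, there is an $(m,10^{-5}\delta)$-spread family with $m\ge cH(\delta)/\ln^4(F/\delta)$.*

*Proof.* Put $\gamma=10^{-5}\delta$ and $\Lambda=\ln(F/\gamma)$.

*Step 1: moving the equilibrium.* Choose $f^+,f^-$ with $\varphi(f^+,f^-)=1$, and let $o=\frac12(\mathbf 1_{f^+}+\mathbf 1_{f^-})$. Then $\varphi(\tau,o)=1$. For each final state $f$, define
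$$e_f=\mathbf 1_f-\varphi(f,f^-)\mathbf 1_{f^+}+\varphi(f,f^+)\mathbf 1_{f^-}.$$
These vectors satisfy $\varphi(e_f,f^+)=\varphi(e_f,f^-)=0$. The skew-symmetric form
$$\psi(f,g):=\varphi(e_f,e_g)=\varphi(f,g)-\varphi(f,f^-)\varphi(f^+,g)+\varphi(f,f^+)\varphi(f^-,g)\tag{6}$$
has entries bounded by 3.

Given $w\in\mathcal D$, set
$$v_f=o+\tfrac18e_f-\tfrac1{64}\psi(f,w)\,\tau.$$
Expanding by bilinearity gives
$$\varphi(v_f,v_g)=\tfrac1{64}\psi(\mathbf 1_f-w,\mathbf 1_g-w),\qquad\varphi(\tau,v_f)=1.\tag{7}$$
The vector $v_f$ is nonnegative, its entries at $f^+$ and $f^-$ are at least $21/64$, and its total mass $M_f$ lies in $[7/8,11/8]$. Thus the lotteries $q_f=v_f/M_f$ satisfy (S1). Extend $v$ and $M$ linearly to $\mathcal D$. By (7), $q^*=v_w/M_w$ satisfies (S2).

Let $m$ be the largest integer for which this family is $(m,\gamma)$-spread for some $w$. Condition (S3) is vacuous for $m=1$, and $q^*$ violates it for $m>F$. Hence $1\le m\le F$.

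By maximality, for every $w$ there is an $x$ with mass at least $24/25$ on at most $m$ states and with $\max_f\varphi(q_f,q_x)<\gamma$. Write $q_x=v_y/M_y$, where $y\in\mathcal D$ is proportional to $(x_f/M_f)_f$. Then $y$ has mass at most $2/25$ outside those states. By (7), the function $f\mapsto\psi(\mathbf 1_f-w,y-w)$ is at most $121\gamma$. Its mean under $w$ is zero, so
$$\sum_fw_f\,|\psi(\mathbf 1_f-w,y-w)|\le242\gamma.\tag{8}$$

*Step 2: covering $\mathcal R$ on average.* Fix $u\in\mathcal D$. Let $G$ be the span of $\Phi\mathbf 1_{f^+}$, $\Phi\mathbf 1_{f^-}$ and the constant vectors. Let $\|h\|_u$ be the $L_1(u)$ distance from $h$ to $G$, and let $N_u(s)$ be the covering number of $\mathcal R$ at radius $s$ in this seminorm.

Given $z\in\mathcal D$, apply (8) with $w=(u+z)/2$. By (6), the function in (8) differs from $\Phi(y-w)$ by an element of $G$. Since $u\le2w$,
$$\|\Phi z-(2\Phi y-\Phi u)\|_u\le968\gamma.$$
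Let $y'$ be the restriction of $y$ to the at most $m$ states above. Adding mass at $f^+$ to $y-y'$ shows that, modulo $G$,
$$2\Phi y=2\Phi y'+\tfrac4{25}\Phi z'\quad\text{for some }z'\in\mathcal D.$$

Round the entries of $y'$ down to multiples of $\gamma/m$. This changes $2\Phi y'$ by at most $2\gamma$ and leaves at most $(F(1+m/\gamma))^m\le e^{Cm\Lambda}$ possibilities. Approximate $\Phi z'$ by a cover of radius $2s$. The total error is at most $970\gamma+8s/25$, so
$$N_u(s)\le e^{Cm\Lambda}N_u(2s)\qquad\text{for }s\ge2000\gamma.$$
Since $N_u(s)=1$ for $s\ge1$, iteration gives $\ln N_u(2000\gamma)\le Cm\Lambda^2$.

Two points of $\mathcal R$ in one ball of this cover differ by an element of $G$ of $L_1(u)$ norm at most 3, plus an error of norm at most $4000\gamma$. As $\dim G\le3$, those elements of $G$ can be covered by $(C/\gamma)^3$ balls of radius $2000\gamma$. Therefore $\mathcal R$ has an $L_1(u)$ cover of radius $6000\gamma$ and size $e^{Cm\Lambda^2}$.

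*Step 3: passing to the sup norm.* Suppose that $k$ states are $(25000\gamma)$-shattered, and let $u$ be uniform on them. The Gilbert–Varshamov bound gives $e^{k/8}$ sign patterns that pairwise differ in at least $k/4$ places. The corresponding rewards are at $L_1(u)$ distance at least $12500\gamma$, so they lie in different balls of the cover. Hence $k\le Cm\Lambda^2$. Now (5) gives $H(\delta)\le Cm\Lambda^4$, and $\Lambda\le C\ln(F/\delta)$. □

**Theorem 1.** *For every SSB utility, every $n$ and every $\delta\in(0,1)$,*
$$V_n\ge c\min\Big\{\delta,\ \sqrt{\frac{d\,H(\delta)}{n\ln^5(F/\delta)}}\Big\}.$$
*The bound is witnessed by a class of one-step MDPs.*

*Proof.* Apply Lemma 1 to the family of Lemma 2. If $md<\ln F$, regard the family as $(1,10^{-5}\delta)$-spread instead. This reduces $m$ by a factor of at most $\ln F$. □

### 3.3 LEARNING WITH REPLAY

For the upper bound, we run a fixed-reward learner in $T$ blocks. We then replay its policies to correct the observed frequencies. Episodes cannot be undone, so every block must keep a share of the final weight.

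A *selection rule* chooses $r_t\in\mathcal R$ from $\ell_1,\dots,\ell_{t-1}$. Here each $\ell_t$ is an affine function, 1-Lipschitz in the sup norm, with $\ell_t(r_t)=0$. The rule has *cost* $\Gamma\ge0$ over $T$ rounds if every such sequence admits weights $\lambda\in[1,64]^T$ with
$$\max_{r\in\mathcal R}\sum_t\lambda_t\ell_t(r)\le\Gamma.\tag{9}$$

> **Algorithm 1: Learning with Replay**
>
> **Data:** a selection rule, integers $T$ and $n\ge64T$, and $B=\lfloor n/(64T)\rfloor$.
>
> 1. For $t=1,\dots,T$:
>    - Obtain $r_t=\Phi w_t$, with $w_t\in\mathcal D$, from the rule.
>    - Run the learner of (1) with reward $r_t$ for $B$ episodes. Let $\hat q_t$ be the observed frequencies of final states.
>    - Set $\ell_t(r)=\frac12(w_t-\hat q_t)\cdot(r-r_t)$.
> 2. Choose $\lambda$ as in (9), and let $S=\sum_t\lambda_t$.
> 3. In the remaining episodes, play the mixture that gives each policy of block $t$ the weight $(n\lambda_t/(BS)-1)/(n-TB)$.

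**Lemma 3.** *If some selection rule has cost $\Gamma$ over $T$ rounds, then*
$$V_n\le C\big(\Gamma/T+\sqrt{dT/n}+\sqrt{\ln F/n}\big).$$

*Proof.* The bound is trivial if $n<64T$. Otherwise, run Algorithm 1, and note that $B\ge n/(128T)$. The weights in Step 3 sum to one, and they are nonnegative because $BS\le n$.

Let $q_t\in\mathcal K$ be the average of $p^\pi$ over the policies of block $t$. By construction, $\bar p_n=\sum_t\lambda_tq_t/S$. Put
$$\xi_t=\Phi(q_t-\hat q_t),\qquad \epsilon_t=\max_{q\in\mathcal K}r_t\cdot(q-q_t)\ge0.$$
Skew-symmetry gives, for every $q\in\mathcal K$,
$$\varphi(q,q_t)=2\ell_t(\Phi q)+(q-w_t)\cdot\xi_t+r_t\cdot(q-q_t).$$
Using (9) and $S\ge T$, we obtain
$$L(\bar p_n)\le\frac{2\Gamma}T+\frac{64}T\Big(\max_f\sum_t|\xi_t(f)|+\sum_t|w_t\cdot\xi_t|+\sum_t\epsilon_t\Big).$$

By (1), $\mathbb E\epsilon_t\le6\sqrt{d/B}$. Conditionally on the earlier blocks, Hoeffding's lemma gives $\mathbb E|w_t\cdot\xi_t|\le B^{-1/2}$ and $\mathbb Ee^{a|\xi_t(f)|}\le2e^{a^2/(2B)}$ for $a>0$. Multiplying over blocks, summing over $f$ and optimizing $a$ yields
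$$\mathbb E\max_f\sum_t|\xi_t(f)|\le\sqrt{2T(\ln F+T\ln2)/B}.$$
Substitute these estimates and apply (2). □

### 3.4 CHOOSING THE REWARDS

With all weights equal to one, (9) is an ordinary regret bound, and costs of order $\sqrt T$ arise. Bullins *et al.* [2026] showed, for convex optimization, that reweighting in hindsight can beat this order. Their proof uses capped weights, a minimax argument and chaining. The next lemma uses the same idea, with an explicit rule and with weights also bounded from below. Its regularizer is a multiscale entropy, of the kind studied by Asadi and Abbe [2020].

**Lemma 4.** *For $\delta\in(0,1/8]$, some selection rule has cost $C\big(\delta T+\int_\delta^1H(s)\,ds\big)$ over $T$ rounds.*

*Proof.* Let $\delta_k=2^{-k}$ for $0\le k\le J$, where $8\delta\le\delta_J<16\delta$. For each $k$, partition $\mathcal R$ into at most $e^{H(\delta_k/4)}$ cells of diameter at most $\delta_k/2$. Fix a finite $\delta$-net $Z\subseteq\mathcal R$. For a distribution $\mu$ on $Z$, let $\mu^k$ be the induced distribution on the cells of level $k$. With $\mathrm{Ent}$ denoting Shannon entropy, define
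$$\Omega(\mu)=\sum_k\delta_k\,\mathrm{Ent}(\mu^k),\qquad D(\nu,\mu)=\sum_k\delta_k\,\mathrm{KL}(\nu^k\|\mu^k).$$
Since $H$ is nonincreasing, $0\le\Omega\le8\int_\delta^1H$.

Let $g:Z\to[0,2]$ be 1-Lipschitz. Let $E_k\subseteq Z$ consist of the points that share a level-$k$ cell with a point where $g>\delta_k$. On $E_k$ we have $g>\delta_k/2$. Summing geometric series gives
$$g-\delta_J\le\sum_k\delta_k\mathbf 1_{E_k}\le4g.$$
Apply (3) to each $E_k$ and the distributions $\nu^k,\mu^k$. With $D=D(\nu,\mu)$, this yields
$$\mathbb E_\nu g\le8\,\mathbb E_\mu g+2D+\delta_J,\qquad \mathbb E_\mu g\le8\,\mathbb E_\nu g+2D+\delta_J.$$

Now let $\ell$ be 1-Lipschitz with $\mathbb E_\mu\ell=0$. Then $|\ell|\le2$ on $Z$ and $\mathbb E_\mu\ell^+=\mathbb E_\mu\ell^-$. Use the first inequality for $\ell^+$ and the second for $\ell^-$. With $\zeta(a)=\min\{a,64a\}=a^+-64a^-$, we get
$$\mathbb E_\nu\,\zeta(\ell)\le18D(\nu,\mu)+9\delta_J.\tag{10}$$

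Define
$$U_t(\mu)=\mathbb E_\mu\sum_{s\le t}\zeta(\ell_s)+18\,\Omega(\mu).$$
The rule takes a maximizer $\mu_t$ of $U_{t-1}$ and lets $r_t$ be its mean. Then $r_t\in\mathcal R$ by convexity, and $\mathbb E_{\mu_t}\ell_t=\ell_t(r_t)=0$.

Entropy has infinite slope at zero, so $\mu_t$ gives positive mass to every cell that meets $Z$. The Bregman divergence of $-\Omega$ is $D$. First-order optimality therefore gives
$$U_{t-1}(\nu)\le U_{t-1}(\mu_t)-18D(\nu,\mu_t)\quad\text{for all }\nu.$$
Adding (10) shows that $\max U_t\le\max U_{t-1}+9\delta_J$. Evaluating $U_T$ at point masses, and then passing from $Z$ to $\mathcal R$, gives
$$\max_{r\in\mathcal R}\sum_t\zeta(\ell_t(r))\le144\int_\delta^1H+9\delta_JT+64\delta T.$$
The sum on the left equals $\min_{\lambda\in[1,64]^T}\sum_t\lambda_t\ell_t(r)$. The minimax theorem exchanges the maximum and the minimum, which proves (9). □

**Theorem 2.** *For every SSB utility, every $n$ and every $\delta\in(0,1)$, with $I(\delta)=1+\int_\delta^1H(s)\,ds$,*
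$$V_n\le C\Big(\delta+\big(d\,I(\delta)/n\big)^{1/3}+\sqrt{\ln F/n}\Big).$$

*Proof.* Let $\eta=(dI(\delta)/n)^{1/3}$. Since $V_n\le1$, we may assume $\eta\le1$ and $\delta\le1/8$. Apply Lemmas 3 and 4 with $T=\lceil I(\delta)/\eta\rceil$. □

**Corollary 1.** *Let $\delta\le1/4$, and suppose that $sH(s)\le A\,\delta H(\delta)$ for all $s\in[\delta,1]$. Then, for $n=\lceil dH(\delta)/\delta^2\rceil$,*
$$\frac{c\,\delta}{\ln^{5/2}(F/\delta)}\le V_n\le CA^{1/3}\,\delta\,\ln^{1/2}(F/\delta).$$

*Proof.* The rewards $\Phi\mathbf 1_{f^+}$ and $\Phi\mathbf 1_{f^-}$ are at distance at least 1, so $H(1/4)\ge\ln2$. The hypothesis thus gives $I(\delta)\le CA\delta H(\delta)\ln(1/\delta)$. Apply Theorems 1 and 2. □

Accuracy $\delta$ for one reward costs about $d/\delta^2$ episodes. Under the growth condition, and up to logarithmic factors in the accuracy, the SSB criterion multiplies this cost by $H(\delta)$.

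## 4 PROBABILISTIC DOMINANCE

We now turn to the criterion used in the experiments of Gilbert *et al.* [2016].

**Races and dice.** Here the final states are totally ordered.

**Theorem 3.** *For probabilistic dominance over a total order, if $n\ge d$ and $F\ge27(n/d)^{1/3}$, then*
$$c\,(d/n)^{1/3}\le V_n\le C\,(d\ln F\ln n/n)^{1/3}.$$

*Proof.* For the lower bound, take $m=\lceil(n/d)^{1/3}\rceil$ and restrict to $12m+3\le F$ states. Apply Lemma 1 to Example 2.

For the upper bound, every reward in $\mathcal R$ is monotone with values in $[-1,1]$. Its rounding to multiples of $s$ is determined by $O(1/s)$ thresholds. Thus $H(s)\le C\ln F/s$, and Theorem 2 with $\delta=1/n$ gives the claim. □

The dependence on $F$ cannot be removed.

**Example 3.** *Let the actions and the ordered outcomes be $0,\dots,2^{n+1}$. For a hidden $x^*\ge1$, action $x$ yields outcome $x$ if $x\le x^*$, and outcome $0$ otherwise.*

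*Given a reward $r$ and a horizon $k$, let $x_j$ be the least $x$ with $r(x)\ge j/k$, for those integers $|j|\le k$ where it exists. Binary search finds the largest $j$ with $x_j\le x^*$, and this action is $1/k$-optimal. The regret is at most $2\lceil\log_2(2k+1)\rceil+1$, so the class is $d$-learnable.*

*The SSB loss is the fraction of episodes that miss $x^*$. A deterministic agent receives one bit per episode, so it uses fewer than $2^n$ distinct actions over all values of $x^*$. Averaging over $x^*$, and over any randomness of the agent, gives $V_n\ge1/2$.*

**Intransitive preferences.** The hardest SSB utilities can also be taken to be ordinal. Our construction is related to the support lower bounds of Klein and Young [2015]. Its tail estimate uses the grouping argument of Montgomery-Smith [1990].

**Theorem 4.** *Every SSB utility satisfies $V_n\le C(d\ln F/n)^{1/4}$. For every sufficiently large $F$, some relation on $F$ states has a probabilistic dominance utility with*
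$$V_n\ge c\,(d\ln F/n)^{1/4}\qquad\text{whenever }d\ln F\le n\le dF.$$

*Proof.* For the upper bound, we may assume $n\ge d\ln F$. Choose $w_t$ by exponential weights on final states, with gains $\ell_t(\Phi\mathbf 1_f)\in[-2,2]$. The average gain under $w_t$ is $\ell_t(\Phi w_t)=0$. The usual regret bound [Freund and Schapire, 1999] therefore gives (9) with $\lambda_t=1$ and $\Gamma=C\sqrt{T\ln F}$. Apply Lemma 3 with $T=\lceil\sqrt{n\ln F/d}\rceil$.

For the lower bound, let $k=\lfloor(\ln F)/10\rfloor$. For a positive integer $b$, put $m=kb$ and $N=4m$. Call a distribution $x$ on $\{1,\dots,N\}$ *concentrated* if it puts mass at least $24/25$ on fewer than $m$ indices. We first find a small set $\mathcal A\subseteq\{-1,1\}^N$ of vectors with zero sum such that
$$\max_{a\in\mathcal A}a\cdot x\ge\frac1{4\sqrt{2b}}\quad\text{for every concentrated }x.\tag{11}$$

Draw a uniform perfect matching of the indices. Form $a$ by assigning opposite signs within each pair, independently and uniformly. Fix a concentrated $x$, and let $X=\sum|x_i-x_j|\le1$, summed over the pairs. Each index in the small set is matched outside that set with probability at least $3/4$. Hence $\mathbb EX\ge\frac34\cdot\frac{24}{25}-\frac1{25}>\frac23$, and so $\Pr(X\ge1/2)\ge1/3$.

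Given the matching, split its pairs into $k$ groups of $2b$. A group with vector of differences $v$ contributes a Rademacher sum to $a\cdot x$. This sum is symmetric, with variance $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|v\|_2/2\ge\|v\|_1/(2\sqrt{2b})$ with probability at least $3/32$. The groups are independent, so
$$\Pr\Big(a\cdot x\ge\frac1{4\sqrt{2b}}\Big)\ge\frac13\Big(\frac3{32}\Big)^k\ge32^{-k}.$$

For any distribution on $\mathbb R^N$ and $\eta\le1/2$, the $\epsilon$-net theorem provides $CN\eta^{-1}\ln(1/\eta)$ points of its support that meet every halfspace of probability at least $\eta$ [Blumer *et al.*, 1989]. This proves (11) with $|\mathcal A|\le Ck^2b\,32^k$.

Take the indices and the members of $\mathcal A$ as final states. Set $\varphi(a,i)=a_i=-\varphi(i,a)$, and let the other comparisons be ties. Consider the lotteries $\rho_{i,a}=\frac12(\mathbf 1_i+\mathbf 1_a)$. Against a mixture with index marginal $x$ and mean sign vector $\bar a$, the lottery $\rho_{i,a}$ gains $(a\cdot x-\bar a_i)/4$. Some $\bar a_i$ is nonpositive, since $\bar a$ has zero sum. A mixture as in (S3) has a concentrated marginal $x$. By (11), the padded family is $(m,1/(64\sqrt{2b}))$-spread.

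Take disjoint copies of this construction for all powers of two $b\le2\sqrt F$, with ties between copies and common states $f^+,f^-$. Since $32^k\le F^{0.35}$, they use at most $F$ states when $F$ is large. Also, $md\ge32k\ge\ln F$.

Given $n$ in the stated range, put $z=\sqrt{n/(d\ln F)}$ and use the copy with $z\le b<2z$. Lemma 1 gives
$$V_n\ge c\min\{b^{-1/2},\sqrt{kbd/n}\}\ge c\,z^{-1/2}.\qquad\square$$

**Arbitrary preference relations.** One might hope that a relation with many ties or incomparabilities is easier than a total order. Theorem 1 excludes a better exponent. The Ramsey argument below is standard; compare Ding *et al.* [1996].

**Theorem 5.** *Let $\varphi$ be the probabilistic dominance utility of a relation on an infinite set, with infinitely many distinct functions $\varphi(\cdot,g)$. For every $n\ge d$, its restriction to some set of at most $8\lceil(n/d)^{1/3}\rceil$ outcomes satisfies*
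$$V_n\ge\frac{c\,(d/n)^{1/3}}{\ln^{5/2}(2n/d)}.$$

*Proof.* Let $S_0$ be an infinite set of outcomes whose functions $\varphi(\cdot,g)$ are distinct. Given $S_{i-1}$, choose $f_i$ such that $\varphi(f_i,\cdot)$ is not constant on it. Let $S_i\subset S_{i-1}$ be an infinite level set of this function, and choose $g_i\in S_{i-1}\setminus S_i$.

By Ramsey's theorem, we may pass to a subsequence on which $\varphi(f_i,g_j)$ equals a constant $a_<$, $a_=$ or $a_>$ according as $i<j$, $i=j$ or $i>j$. By construction, $|a_=-a_<|\ge1$.

Let $k=\lceil(n/d)^{1/3}\rceil$, and keep the outcomes $f_i,g_i$ with $i\le4k$. Consider the $2^k$ lotteries $z$ that put mass $1/k$ on exactly one of $g_{4l-2}$ and $g_{4l}$, for each $l\le k$. For even $i$,
$$\varphi(f_i,z)-\varphi(f_{i-1},z)=(a_=-a_<)\,z(g_i).$$
Their rewards are thus at pairwise distance at least $1/(2k)$, so $H(1/(5k))\ge k\ln2$. Apply Theorem 1 with $\delta=1/(5k)$. □

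## 5 CONCLUSION

A best-response learner with square-root regret does not ensure the same rate for an SSB utility. In the ranges of Table 1, the best guarantee has exponent $1/4$ for the hardest utilities and $1/3$ for probabilistic dominance over a total order. The obstacle is the size of the optimal mixture. SSB Q-learning avoids storing that mixture, but on our classes every agent must pay to learn its components.

Our general bounds need not match when $H(\delta)$ grows more slowly than $1/\delta$. Expected utility shows that Theorem 2 can be loose in that regime, and we leave it open. We have also counted only episodes: the selection rule of Lemma 4 is not computationally efficient as stated.

## References

[Abernethy *et al.*, 2026] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

[Alon *et al.*, 1997] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4), 1997.

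[Asadi and Abbe, 2020] A. R. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR*, 21, 2020.

[Audibert *et al.*, 2014] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[Bullins *et al.*, 2026] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[Ding *et al.*, 1996] G. Ding, B. Oporowski, J. Oxley, and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. *Journal of Combinatorial Theory B*, 66, 1996.

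[Dudík *et al.*, 2015] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

[Fishburn, 1984] P. Fishburn. SSB utility theory: an economic perspective. *Mathematical Social Sciences*, 8(1), 1984.

[Freund and Schapire, 1999] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

[Gilbert *et al.*, 2015] H. Gilbert, O. Spanjaard, P. Viappiani, and P. Weng. Solving MDPs with skew symmetric bilinear utility functions. In *IJCAI*, 2015.

[Gilbert *et al.*, 2016] H. Gilbert, B. Zanuttini, P. Viappiani, P. Weng, and E. Nicart. Model-free reinforcement learning with skew-symmetric bilinear utilities. In *UAI*, 2016.

[Klein and Young, 2015] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

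[Montgomery-Smith, 1990] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109(2), 1990.

[Swamy *et al.*, 2024] G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. In *ICML*, 2024.

[Wang *et al.*, 2023] Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. In *NeurIPS*, 2023.

[Zahavy *et al.*, 2021] T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. In *NeurIPS*, 2021.
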